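\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fid}{F}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Optimal Confidence of Quantum Two-sample Testing\\ and State Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

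\begin{abstract}
Deciding whether two unknown $d$-dimensional quantum states are equal or $\eps$-far in trace distance is a basic task in quantum learning theory. At constant confidence it takes $\Theta(d/\eps^2)$ copies. For error probability $\delta$, the median trick needs $O(d\log(1/\delta)/\eps^2)$ copies and tomography needs $O((d^2+\log(1/\delta))/\eps^2)$. We prove that the optimal number is
\[
\Theta\bigg(\frac{d\sqrt{\log(1/\delta)}+\log(1/\delta)}{\eps^2}\bigg),
\]
with no restriction relating $d$, $\eps$ and $\delta$. At $\delta=e^{-d}$ this saves a factor $\sqrt d$ over both earlier bounds. We also determine the optimal dependence on $\delta$ for certification against a known state in fidelity, for states of bounded rank, and for tolerant testing in Hilbert--Schmidt distance. The proof expresses the best error probability through a factorization norm of a Gaussian kernel. We bound this norm by replacing the median trick with a polynomial identity that does not split the sample into batches. A perturbation inequality then handles the eigenvectors that cannot be learned at the required confidence. Our tests use entangled measurements, and our bounds concern copies, not running time.
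\end{abstract}

\section{Introduction}
The median trick is the standard way to raise the confidence of a statistical procedure. One runs it on $O(\log(1/\delta))$ disjoint batches and takes the median, or a majority vote. This multiplies the sample size by $\log(1/\delta)$, which can be wasteful. \citet{DGPP18} showed that testing identity to a known distribution on $k$ points, at total variation distance $\eps$ and error probability $\delta$, has sample complexity
\begin{align}
\label{eq:classical}
\Theta\bigg(\frac{\sqrt{k\log(1/\delta)}+\log(1/\delta)}{\eps^2}\bigg).
\end{align}
\citet{DGKPP21} later settled the harder two-sample problem, in which both distributions are unknown. Small values of $\delta$ matter whenever many tests must be correct at once.

The quantum versions of these problems replace distributions by states, that is, positive semidefinite $d\times d$ matrices of trace one. The learner receives copies of the states and may measure them jointly. \citet{OW15} proved that testing whether a state equals $I/d$ takes $\Theta(d/\eps^2)$ copies at constant confidence. \citet{BOW19} extended the upper bound to two unknown states. We recall their argument because it shows where the confidence is lost. Throughout, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Hilbert--Schmidt and operator norms.

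\begin{theorem}[cf.\ \citealp{BOW19}]
\label{thm:bow}
With $O(d\log(1/\delta)/\eps^2)$ copies of unknown states $\rho$ and $\sigma$, one can distinguish $\rho=\sigma$ from $\frac12\|\rho-\sigma\|_1\ge\eps$ with error probability at most $\delta$.
\end{theorem}

\begin{proof}[Proof (Sketch)]
Swapping two registers gives unbiased estimates of $\tr\rho^2$, $\tr\sigma^2$ and $\tr\rho\sigma$. Averaging over all pairs among $m$ copies of each state gives an order-two quantum U-statistic with mean $\|\rho-\sigma\|_2^2$ and variance $O(m^{-2}+m^{-1}\|\rho-\sigma\|_2^2)$. Under the alternative the mean is at least $4\eps^2/d$. By Chebyshev's inequality, $m=O(d/\eps^2)$ gives constant confidence. Now take the median over $O(\log(1/\delta))$ batches.
\end{proof}

For very small $\delta$ it is cheaper to learn both states. The tomography algorithm of \citet{PSTW25} does so with $O((d^2+\log(1/\delta))/\eps^2)$ copies. In the other direction, the bound of \citet{OW15} and a two-point argument give $\Omega((d+\log(1/\delta))/\eps^2)$. At $\delta=e^{-d}$, these upper and lower bounds differ by a factor of $d$.

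\section{Problem Formulation}
\textbf{Open Problem}: A test with $N$ copies is an operator $0\preceq T\preceq I$ on $(\C^d)^{\otimes 2N}$. It rejects with probability $\tr(T(\rho^{\otimes N}\otimes\sigma^{\otimes N}))$. It has error $\delta$ if it rejects every null pair with probability at most $\delta$ and every alternative pair with probability at least $1-\delta$. In \emph{closeness testing} the hypotheses are
\begin{align}
\label{eq:problem}
H_0:\ \rho=\sigma,\qquad\qquad H_1:\ \tfrac12\|\rho-\sigma\|_1\ge\eps .
\end{align}
\emph{Certification} is the case in which $\sigma$ is fixed and known, and \emph{mixedness testing} is the case $\sigma=I/d$. What is the least $N$ as a function of $d$, $\eps$ and $\delta$? To our knowledge this has not been determined for any of the three problems. We assume $d\ge2$, $\eps\in(0,1]$ and $\delta\in(0,\frac13]$, and we write
\[
L\triangleq\lceil\log(5/\delta)\rceil=\Theta(\log(1/\delta)).
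\]

\textbf{The Challenge}: There are three obstacles. First, splitting $N$ copies into $L$ batches raises the null standard deviation of the U-statistic from $1/N$ to $L/N$. A rate like Eqn.~\eqref{eq:classical} needs deviations of order $\sqrt L/N$.

Second, no Hilbert--Schmidt test is that accurate on states with a large eigenvalue (Corollary~\ref{cor:lower}). Such directions must be given less weight, but in closeness testing they are unknown.

Third, they cannot all be learned. An eigenvector of weight about $L/N$ is absent from all $N$ copies with probability about $e^{-L}$. Classically, \citet{DGKPP21} avoid this difficulty with a bounded-difference statistic of the counts. Two unknown quantum states have no known common basis in which to count.

\begin{table}[t]
\centering\small
\caption{Copy complexity up to constant factors. The earlier bounds follow from \citet{BOW19} and \citet{PSTW25}. Each new bound is optimal by Corollary~\ref{cor:lower}.}
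\label{tab:results}
\begin{tabular}{llccc}
\toprule
\textbf{Setting}&\textbf{Separation}&\textbf{Earlier}&\textbf{This work}&\textbf{Result}\\
\midrule
$\|\rho\|_\infty,\|\sigma\|_\infty\le b$&Hilbert--Schmidt&$L/\eps^2$&$(\sqrt L+bL)/\eps^2$&Thm.~\ref{thm:hs}\\
$\rho,\sigma$ unknown&trace distance&$\min\{dL,d^2+L\}/\eps^2$&$(d\sqrt L+L)/\eps^2$&Thm.~\ref{thm:main}\\
$\sigma$ known&infidelity&$\min\{dL,d^2+L\}/\eps$&$(d\sqrt L+L)/\eps$&Thm.~\ref{thm:fid}\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
Table~\ref{tab:results} lists our results. The central one is Theorem~\ref{thm:main}. Together with the lower bound of Section~\ref{sec:lower}, it answers the question for all three problems. Complete proofs are in the supplementary material.

\subsection{Reduction to a Gaussian Kernel}
Let $\cE\triangleq\C^{d\times 2d}$, with inner product $\langle x,y\rangle=\tr x^\dagger y$ and norm $|x|=\|x\|_2$. We write $x=[X_1,X_2]$ with square blocks. For an integer $n\ge1$, the \emph{lift} of a set of pairs of states consists of all $x\in\cE$ with $(X_1X_1^\dagger,X_2X_2^\dagger)=(n\rho,n\sigma)$ for some pair $(\rho,\sigma)$ in the set. Define
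\begin{align}
K(x,y)\triangleq\exp\Big(\langle x,y\rangle-\tfrac12|x|^2-\tfrac12|y|^2\Big).
\end{align}
Products and powers of kernels are always pointwise.

\begin{definition}[Factorization Norm]
For $\cX,\cY\subseteq\cE$ and $F:\cX\times\cY\to\C$, let
\[
\gamma(F;\cX,\cY)\triangleq\sup\big\|\big(\alpha_iF(x_i,y_j)\beta_j\big)_{i,j}\big\|_1 .
\]
The supremum is over finite sequences $x_i\in\cX$ and $y_j\in\cY$, with repetitions allowed, and over Euclidean unit vectors $\alpha,\beta$. It is zero if either set is empty.
\end{definition}

This is the Schur multiplier norm, also known as $\gamma_2$ \citep{LSS08}.

\begin{proposition}
\label{prop:reduction}
Let $\cX$ and $\cY$ be the lifts of the null and the alternative. There is a test with $6n$ copies whose error is at most
\begin{align}
\boxed{\gamma(K^3;\cX,\cY)+2e^{-n}}.
\end{align}
\end{proposition}

\begin{proof}[Proof (Sketch)]
The random purification channel of \citet{TWZ25} turns a Poisson number of copies into a mixture of coherent states, whose inner products are $K^3$. The norm $\gamma$ bounds the fidelity between any null mixture and any alternative mixture. The minimax theorem then gives a single test.
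\end{proof}

\subsection{States with Small Eigenvalues}
Call $f:\cE\times\cE\to\C$ a \emph{Hermitian polynomial} if it is a polynomial in the entries of $\bar x$ and $y$ and satisfies $f(y,x)=\overline{f(x,y)}$. Let $G\in\cE$ have independent standard complex Gaussian entries, so that $\E|G_{ij}|^2=1$. Put
\[
\theta(x)\triangleq f(x,x),\qquad \nu_p(x)\triangleq\big(\E|f(x,x+G)-\theta(x)|^p\big)^{1/p}.
\]
The next result replaces the median trick and removes the first obstacle.

\begin{proposition}[Amplification]
\label{prop:amp}
Let $f$ be a Hermitian polynomial, $t>0$, and $q\ge1$ an integer. Suppose that $|\theta|\le t/2$ on $\cX$, that $\theta\ge t$ on $\cY$, and that $\nu_{4q}\le\frac1{40}\max\{t,\theta\}$ on $\cX\cup\cY$. Then
\begin{align}
\boxed{\gamma(K;\cX,\cY)\le e^{-q}}.
\end{align}
\end{proposition}

\begin{proof}[Proof (Sketch)]
Let $P(u)$ be the probability that most of $2q-1$ coins of bias $u$ show heads. This polynomial is divisible by $u^q$ and satisfies $P(u)+P(1-u)=1$. Substitute $u=(f(x,y)-\theta(x))/(\theta(y)-\theta(x))$ and multiply by $K$. Every resulting term contains at least $q$ factors $f-\theta(x)$ or at least $q$ factors $f-\theta(y)$. The norm of such a term is bounded by a Gaussian moment.
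\end{proof}

\begin{remark}
The proposition applies to the mean of a quantum U-statistic of any order. For a Hermitian operator $h$ on $(\C^d)^{\otimes m}$, take $f(x,y)=\tr(h(Y_1X_1^\dagger/n)^{\otimes m})$. Then $\theta=\tr(h\rho^{\otimes m})$, and $\nu_p$ measures how much this functional changes when $\rho$ is replaced by $\rho+G_1\sqrt{\rho/n}$.
\end{remark}

For the squared Hilbert--Schmidt distance we obtain a dimension-free bound.

\begin{theorem}
\label{thm:hs}
Suppose that $\|\rho\|_\infty,\|\sigma\|_\infty\le b$ for a known $b\le1$. There is a test with error $\delta$ for $\|\rho-\sigma\|_2\le\eps/2$ against $\|\rho-\sigma\|_2\ge\eps$ that uses $O\big((\sqrt L+bL)/\eps^2\big)$ copies.
\end{theorem}

\subsection{Arbitrary States}
For the second obstacle, we spend one factor of $K$ on a rough estimate $v$ of the lifted states.

\begin{definition}
\label{def:cover}
For $v=[V_1,V_2]\in\cE$, let $A_a\triangleq2V_aV_a^\dagger+98dI$ for $a=1,2$. We say that $v$ \emph{covers} $x$ if there is $x^\circ=[X_1^\circ,X_2^\circ]$ with $|x^\circ-x|^2\le2L$ and
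\begin{align}
\label{eq:cover}
X_a^\circ X_a^{\circ\dagger}\ \preceq\ A_a\ \preceq\ 4X_a^\circ X_a^{\circ\dagger}+294dI,\qquad a=1,2.
\end{align}
We write $\cX_v$ and $\cY_v$ for the points of $\cX$ and $\cY$ that $v$ covers.
\end{definition}

\begin{lemma}[Localization]
\label{lem:local}
For all $\cX,\cY\subseteq\cE$,
\[
\gamma(K^3;\cX,\cY)\le2e^{-L}+\sup_{v\in\cE}\gamma(K^2;\cX_v,\cY_v).
\]
\end{lemma}

The matrices $A_a$ control only a point near $x$, not $x$ itself. This is the third obstacle. The next lemma lets us pass to the nearby point at the price of a factor $e^{O(L)}$. Proposition~\ref{prop:amp} absorbs that factor once $q$ is a large enough multiple of $L$.

\begin{lemma}[Perturbation]
\label{lem:perturb}
Suppose that each point of $\cX$ is within distance $r$ of a point of $\cX'$, and each point of $\cY$ is within distance $s$ of a point of $\cY'$. Then
\begin{align}
\boxed{\gamma(K^2;\cX,\cY)\le e^{2r^2+2s^2}\,\gamma(K;\cX',\cY')}.
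\end{align}
\end{lemma}

\begin{theorem}
\label{thm:main}
The closeness problem \eqref{eq:problem} has a test with error $\delta$ that uses
\begin{align}
\boxed{O\bigg(\frac{d\sqrt{\log(1/\delta)}+\log(1/\delta)}{\eps^2}\bigg)}
\end{align}
copies. The implied constant is absolute.
\end{theorem}

\begin{proof}[Proof (Sketch)]
By the two lemmas we may assume that the lifted states are dominated by $M=A_1+A_2+(n/\sqrt L)I$. We apply Proposition~\ref{prop:amp} to a squared Hilbert--Schmidt distance reweighted by $M$. Its null fluctuation at moment order $O(L)$ is $O(L)$. Under the alternative it is at least of order $\eps^2n^2/\tr M$, and $\tr M=O(n+dn/\sqrt L)$. The signal therefore dominates when $n\eps^2$ is a large multiple of $d\sqrt L+L$.
\end{proof}

\begin{corollary}
\label{cor:more}
The following tests exist with error $\delta$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho$ and $\sigma$ have rank at most $k$, then $O((k\sqrt L+L)/\eps^2)$ copies suffice for \eqref{eq:problem}, whatever the value of $d$.
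\item For a state $\rho_{AB}$ on $\C^{d_A}\otimes\C^{d_B}$, $O((d_Ad_B\sqrt L+L)/\eps^2)$ copies suffice to test whether it is a product state or $\eps$-far in trace distance from every product state.
\end{enumerate}
\end{corollary}

\section{Sharper Separation with Fidelity}
Let $\Fid(\rho,\sigma)\triangleq\|\sqrt\rho\sqrt\sigma\|_1$ be the fidelity. Trace distance at least $\eps$ implies $\Fid\le1-\eps^2/2$, but the converse fails. For a known target, \citet{BOW19} showed that this larger alternative can be detected at no extra cost when $\delta$ is constant. We show that the same is true at every confidence level.

\begin{theorem}
\label{thm:fid}
For every known state $\sigma$, there is a test with error $\delta$ for $\rho=\sigma$ against $\Fid(\rho,\sigma)\le1-\eps$ that uses $O\big((d\sqrt L+L)/\eps\big)$ copies.
\end{theorem}

The proof still uses localization, because the alternative may put weight on directions where $\sigma$ is tiny.

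\section{Impossibility Results}
\label{sec:lower}
The matching lower bounds already hold for mixedness testing. Let $D$ be the diagonal matrix with $\lfloor d/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $d$ is odd. For $\eta\in(0,1]$ and a unitary $U$, put $\rho_U\triangleq(I+\eta UDU^\dagger)/d$. This is the family of \citet{OW15}. We use the second-moment method in the quantum form given by \citet{OWa25}, keeping track of $\delta$.

\begin{proposition}
\label{prop:lower}
Every test with error $\delta$ for $I/d$ against $\{\rho_U\}$ needs $\Omega\big((d\sqrt L+L)/\eta^2\big)$ copies.
\end{proposition}

\begin{corollary}
\label{cor:lower}
The following bounds are optimal up to absolute constants.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:main} for $\eps\le\frac13$, even when $\sigma=I/d$ is known, and Corollary~\ref{cor:more}(i) for $\eps\le\frac13$ and $2\le k\le d$.
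\item Theorem~\ref{thm:fid} for $\eps\le\frac1{18}$ and $\sigma=I/d$.
\item Theorem~\ref{thm:hs} for $d\ge2/b$ and $\eps^2\le2b/9$.
\end{enumerate}
\end{corollary}

\section{Related Works}
\textbf{High-confidence Testing and Estimation}: The closest classical results are those of \citet{DGPP18} and \citet{DGKPP21}. Using part of the sample to flatten a distribution before running an $\ell_2$ test is due to \citet{DK16}, and our localization step is a quantum form of that idea. Classically, closeness testing can be polynomially harder than identity testing. Theorem~\ref{thm:main} shows that for quantum states in trace distance the two have the same worst-case complexity at every confidence level. \citet{JL16} analyzed the median trick for degenerate U-statistics. At order two it gives the deviation $L/N$ described above.

\textbf{Quantum State Testing and Learning}: Our weighted quadratic statistic is, up to normalization, the Bures $\chi^2$-divergence used by \citet{BOW19}. \citet{OWa25} gave nearly instance-optimal certification bounds, and \citet{Yu21} studied independence testing, both at constant confidence. Quantum U-statistics were introduced by \citet{GB10}. Unbiased estimators of polynomial functionals are central to recent work on estimating spectra \citep{BST26} and trace distance \citep{CGW26}. The random purification channel is due to \citet{TWZ25}, and we use the construction of \citet{GML25}. Following it with a pure-state estimator, as Lemma~\ref{lem:local} implicitly does, is the idea behind the tomography algorithm of \citet{PSTW25}.

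\textbf{Factorization Norms and Polynomials}: The $\gamma_2$ norm of Gram matrices is an established tool in quantum query complexity \citep{LMRSS11}. The majority polynomial is the usual device for reducing the error of approximating polynomials \citep{BNRW07}. The reproducing formula for $K$ goes back to \citet{Bar61}.

\section{Conclusion}
We determined the copy complexity of quantum closeness testing, certification and mixedness testing jointly in the dimension, the separation and the error probability. In trace distance all three equal $\Theta((d\sqrt{\log(1/\delta)}+\log(1/\delta))/\eps^2)$. In particular, testing is asymptotically cheaper than tomography exactly when $\log(1/\delta)=o(d^2)$.

Three questions remain. Our tests come from a minimax argument, and we do not know whether efficient circuits attain the same rate. Theorem~\ref{thm:fid} needs a known target, so closeness testing in fidelity is not settled here. Finally, we have not addressed the optimal dependence on $\delta$ when the copies must be measured one at a time.

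\newpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Material}}\end{center}

\section{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$\cE$, $|x|$&The space $\C^{d\times2d}$ and its Hilbert--Schmidt norm\\
$G$&A standard complex Gaussian element of $\cE$\\
$\mu$&Lebesgue measure on $\cE$, scaled so that $e^{-|v|^2}\mu(dv)$ is the law of $G$\\
$J$&The $2d\times2d$ matrix $\mathrm{diag}(I,-I)$\\
$\Delta(x)$&$xJx^\dagger=X_1X_1^\dagger-X_2X_2^\dagger$, which equals $n(\rho-\sigma)$ on a lift\\
$\gamma(F)$&$\gamma(F;\cX,\cY)$ when the sets are clear\\
$C_0,C_1,C_2,C_3$&Absolute constants\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}
\subsection{The Factorization Norm}
Clearly $\gamma$ satisfies the triangle inequality. It does not increase when $\cX$ or $\cY$ shrinks, or when the kernel is composed with maps $x\mapsto x'$ and $y\mapsto y'$ into its domain. It is unchanged by conjugate transposition.

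\begin{lemma}
\label{lem:gamma}
(i) $\gamma(F_1F_2)\le\gamma(F_1)\gamma(F_2)$. (ii) If $F(x,y)=\langle\phi_x,\psi_y\rangle$ in some Hilbert space, then $\gamma(F)\le\sup_x\|\phi_x\|\sup_y\|\psi_y\|$. In particular $\gamma(a(x)b(y))\le\sup|a|\sup|b|$.
\end{lemma}

\begin{proof}
(i) By the singular value decomposition, $(\alpha_iF_1(x_i,y_j)\beta_j)=\sum_ks_k(a^k_ib^k_j)$ with unit vectors $a^k,b^k$ and $\sum_ks_k\le\gamma(F_1)$. After entrywise multiplication by $F_2$, the $k$-th term has trace norm at most $s_k\gamma(F_2)$.

(ii) The matrix equals $S_1^\dagger S_2$, where $S_1$ has columns $\bar\alpha_i\phi_{x_i}$ and $S_2$ has columns $\beta_j\psi_{y_j}$. Now use $\|S_1^\dagger S_2\|_1\le\|S_1\|_2\|S_2\|_2$.
\end{proof}

\subsection{Gaussian Facts}
The reproducing formula of \citet{Bar61} says that $\varphi(y)=\int\varphi(v)e^{\langle v,y\rangle-|v|^2}\mu(dv)$ for every entire $\varphi$ with $\E|\varphi(G)|^2<\infty$. Apply it to $\varphi(v)=F(v)e^{\langle x,v\rangle}$, where $F$ is a holomorphic polynomial. This gives the first identity below, and the second is immediate:
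\begin{align}
\label{eq:repro}
F(y)K(x,y)=\int F(v)K(x,v)K(v,y)\,\mu(dv),\qquad |K(x,v)|^2=e^{-|v-x|^2}.
\end{align}

\begin{lemma}
\label{lem:moment}
If $F(x,\cdot)$ is a holomorphic polynomial for each $x\in\cX$, then
\[
\gamma(FK;\cX,\cE)\le\sup_{x\in\cX}\big(\E|F(x,x+G)|^2\big)^{1/2}.
\]
In particular $\gamma(K^m;\cE,\cE)\le1$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
By Eqn.~\eqref{eq:repro}, $F(x,y)K(x,y)$ is the $L^2(\mu)$ inner product of $\overline{F(x,\cdot)K(x,\cdot)}$ and $K(\cdot,y)$. Their squared norms are $\E|F(x,x+G)|^2$ and $1$. Apply Lemma~\ref{lem:gamma}(ii). For the last claim, take $F=1$ and use Lemma~\ref{lem:gamma}(i).
\end{proof}

We also use two standard facts; see \citet{Ver18}. Let $\ell$ and $Q$ be homogeneous holomorphic polynomials of degrees one and two. The real and imaginary parts of $Q(G)$ are centered Gaussian quadratic forms. Gaussian moment bounds and the Hanson--Wright inequality give, for $p\ge2$,
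\begin{align}
\label{eq:hw}
\|\ell(G)\|_{L^p}\le C_0\sqrt p\sup_{|g|=1}|\ell(g)|,\qquad
\|Q(G)\|_{L^p}\le C_0\Big(\sqrt p\,\|Q(G)\|_{L^2}+p\sup_{|g|=1}|Q(g)|\Big).
\end{align}
Next let $\mathcal B\triangleq\{g\in\cE:\|g\|_\infty\le7\sqrt d\}$. Treating real and imaginary parts separately gives $\E\|G\|_\infty\le\sqrt2(\sqrt d+\sqrt{2d})\le3.5\sqrt d$, so $\P(G\in\mathcal B)\ge\frac12$. Each real coordinate of $G$ has variance $\frac12$. Gaussian isoperimetry therefore gives, with distance measured in $|\cdot|$,
\begin{align}
\label{eq:iso}
\P\big(\mathrm{dist}(G,\mathcal B)>r\big)\le e^{-r^2}.
\end{align}

\subsection{Fidelity Facts}
For positive semidefinite $S$ and $S'$, let $\Fid(S,S')=\|\sqrt S\sqrt{S'}\|_1$ and $d_{\mathrm B}(S,S')^2\triangleq\tr S+\tr S'-2\Fid(S,S')$. The following facts are in \citet[Chapter 3]{Wat18}.
\begin{enumerate}[label=(F\arabic*)]
\item (Uhlmann) $\Fid(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$. Hence, for square $X$ and $Y$, $d_{\mathrm B}(XX^\dagger,YY^\dagger)=\min_U\|X-YU\|_2$ over unitaries $U$.
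\item (Helstrom, Fuchs--van de Graaf) For states $\omega_0,\omega_1$ at trace distance $\tau=\frac12\|\omega_0-\omega_1\|_1$,
\[
\min_{0\preceq T\preceq I}\big[\tr T\omega_0+\tr(I-T)\omega_1\big]=1-\tau\le\Fid(\omega_0,\omega_1)\le\sqrt{1-\tau^2}.
\]
\item (Fuchs--Caves) There are $\Pi_i\succeq0$ with $\sum_i\Pi_i=I$ and $\sum_i\sqrt{\tr(\Pi_iS)\tr(\Pi_iS')}=\Fid(S,S')$.
\end{enumerate}

\section{Proof of Proposition \ref{prop:reduction}}
Identify a $d\times d$ matrix $X$ with the vector $|X\rangle=\sum_{ij}X_{ij}|i\rangle|j\rangle$. Then $(V\otimes I)|X\rangle=|VX\rangle$, and tracing out the second factor of $|X\rangle\langle X|$ gives $XX^\dagger$.

\begin{lemma}[\citealp{TWZ25}]
\label{lem:purify}
For each $m$ there is a channel $\Phi_m$ such that, for every state $\rho$,
\[
\Phi_m(\rho^{\otimes m})=\E_U\big(|\sqrt\rho U\rangle\langle\sqrt\rho U|\big)^{\otimes m},
\]
where $U$ is a Haar unitary.
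\end{lemma}

\begin{proof}
We give the argument of \citet{GML25}. Let $R=\E_U(|U\rangle\langle U|)^{\otimes m}$ and $\Phi_m(S)=R^{1/2}(S\otimes I)R^{1/2}$. The partial trace of $R$ over the second factors is $I$, so $\Phi_m$ is a channel. By Haar invariance, $R$ commutes with $(V\otimes I)^{\otimes m}$ for every unitary $V$. This is a polynomial identity in the entries of $V$, so it holds for all matrices, including $\sqrt\rho$. Hence $\Phi_m(\rho^{\otimes m})=(\sqrt\rho\otimes I)^{\otimes m}R(\sqrt\rho\otimes I)^{\otimes m}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
In the Hilbert space $\bigoplus_{m\ge0}(\C^{d\times d})^{\otimes m}$, define the unit vectors
\[
\mathbf e(X)\triangleq e^{-\|X\|_2^2/2}\bigoplus_{m\ge0}\frac{|X\rangle^{\otimes m}}{\sqrt{m!}}.
\]
Put $\psi_x\triangleq\mathbf e(\sqrt3X_1)\otimes\mathbf e(\sqrt3X_2)$. Then $\langle\psi_x,\psi_y\rangle=K(x,y)^3$.

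Draw $m$ from the Poisson law with mean $3n$, apply $\Phi_m$ to $m$ copies of $\rho$, and place the output in the $m$-th summand. The resulting state is the average over $U$ of the projection onto $\mathbf e(\sqrt{3n\rho}\,U)$. Indeed, the diagonal blocks agree by Lemma~\ref{lem:purify}. The off-diagonal blocks of the average vanish because $e^{is}U$ has the law of $U$ for every real $s$. Do the same independently with $\sigma$. We obtain a mixture of the pure states $\psi_x$, with $x$ in the lift of $(\rho,\sigma)$.

Let $\omega_0=\sum_ip_i\psi_{x_i}\psi_{x_i}^\dagger$ and $\omega_1=\sum_jp'_j\psi_{y_j}\psi_{y_j}^\dagger$ be finite mixtures over $\cX$ and $\cY$. By (F2) and (F1),
\[
\min_T\big[\tr T\omega_0+\tr(I-T)\omega_1\big]\le\Big\|\Big(\sqrt{p_i}\,K(x_i,y_j)^3\sqrt{p'_j}\Big)_{i,j}\Big\|_1\le\gamma(K^3;\cX,\cY).
\]
The operators $0\preceq T\preceq I$ form a convex weak-$*$ compact set. The objective is affine and weak-$*$ continuous in $T$, and affine and continuous in $(\omega_0,\omega_1)$. By Sion's minimax theorem, a single $T$ satisfies the bound for all $(\omega_0,\omega_1)$. In particular it does so for all pairs $(\psi_x,\psi_y)$. Measuring $T$ therefore has error at most $\gamma(K^3;\cX,\cY)$.

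Finally, answer arbitrarily if either Poisson variable exceeds $6n$. By the Chernoff bound this has probability at most $2(e/4)^{3n}\le2e^{-n}$. The whole procedure is then a test with $6n$ copies.
\end{proof}

\section{Proof of Proposition \ref{prop:amp}}
\begin{proof}
Let
\[
P(u)\triangleq\sum_{i=q}^{2q-1}\binom{2q-1}{i}u^i(1-u)^{2q-1-i}=\sum_{j=q}^{2q-1}c_ju^j.
\]
The binomial theorem gives $P(u)+P(1-u)=1$ for all $u\in\C$. For $s>0$,
\begin{align}
\label{eq:coef}
\sum_j|c_j|s^j\le\sum_{i=q}^{2q-1}\binom{2q-1}{i}s^i(1+s)^{2q-1-i}\le4^{q-1}s^q(1+s)^{q-1}.
\end{align}
On $\cX\times\cY$ define
\[
W(x,y)\triangleq\frac{\theta(y)}{\theta(y)-\theta(x)}=\sum_{k\ge0}\theta(x)^k\theta(y)^{-k},\qquad u(x,y)\triangleq\frac{f(x,y)-\theta(x)}{\theta(y)-\theta(x)}.
\]
By Lemma~\ref{lem:gamma}(ii), $\gamma(W)\le\sum_k2^{-k}=2$.

Fix $q\le j<2q$. We have $u^jK=W^j\cdot\theta(y)^{-j}\cdot(f-\theta(x))^jK$. Since $2j\le4q$, Lemmas~\ref{lem:gamma} and~\ref{lem:moment} give
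\[
\gamma(u^jK)\le2^jt^{-j}\sup_{x\in\cX}\nu_{2j}(x)^j\le20^{-j}.
\]
Similarly, $(1-u)^jK=W^j\cdot(1-f/\theta(y))^jK$. The conjugate transpose of the second factor is the kernel $(y,x)\mapsto(1-f(y,x)/\theta(y))^jK(y,x)$, to which Lemma~\ref{lem:moment} applies. Thus
\[
\gamma((1-u)^jK)\le2^j\sup_{y\in\cY}\big(\nu_{2j}(y)/\theta(y)\big)^j\le20^{-j}.
\]
Now $K=P(u)K+P(1-u)K$. Eqn.~\eqref{eq:coef} with $s=\frac1{20}$ yields $\gamma(K)\le\frac1{10}(0.21)^{q-1}\le e^{-q}$.
\end{proof}

\section{Proof of Theorem \ref{thm:hs}}
We treat a weighted distance, which the later proofs also need. Let $M\succ0$ be a $d\times d$ matrix with eigenvalues $m_i$. In an eigenbasis of $M$, define
\[
B(E,E')\triangleq\sum_{i,j}\frac{E_{ij}E'_{ji}}{m_i+m_j},\qquad\|E\|_M^2\triangleq\sum_{i,j}\frac{|E_{ij}|^2}{m_i+m_j}.
\]
The form $B$ is symmetric and bilinear, $|B(E,E')|\le\|E\|_M\|E'\|_M$, and $\overline{B(E,E)}=B(E^\dagger,E^\dagger)$. Hence $f(x,y)\triangleq B(yJx^\dagger,yJx^\dagger)$ is a Hermitian polynomial, and
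\[
\theta(x)=\|\Delta(x)\|_M^2 .
\]
For Hermitian $H$ we have $\sum_{i,j}|H_{ij}|^2(m_i+m_j)=2\tr(MH^2)$. The Cauchy--Schwarz inequality therefore gives
\begin{align}
\label{eq:witness}
\big(\tr H\Delta(x)\big)^2\le2\tr(MH^2)\,\theta(x).
\end{align}

\begin{lemma}[Weighted Quadratic Test]
\label{lem:flat}
There is an absolute constant $C_1$ with the following property. Let $\kappa,t>0$ and let $q\ge1$ be an integer. Suppose that $\theta\le t/2$ on $\cX$ and $\theta\ge t$ on $\cY$. Suppose also that, for every $x\in\cX\cup\cY$,
\[
\text{(a)}\ \ xx^\dagger\preceq\kappa M,\qquad\text{(b)}\ \ C_1\kappa q\le t,\qquad\text{(c)}\ \ C_1\sqrt q\,\tr(M^{-1}xx^\dagger)\le\max\{t,\theta(x)\}.
\]
Then $\gamma(K;\cX,\cY)\le e^{-q}$.
\end{lemma}

\begin{proof}
The law of $G$ is unitarily invariant, so we may work in the eigenbasis of $M$. Fix $x\in\cX\cup\cY$, and write $S=xx^\dagger$ and $E(g)=gJx^\dagger$. Then
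\[
f(x,x+g)-\theta(x)=2\ell(g)+Q(g),\qquad \ell(g)\triangleq B(\Delta(x),E(g)),\quad Q(g)\triangleq B(E(g),E(g)).
\]
By (a),
\[
\|E(g)\|_M^2\le\sum_{i,j}\frac{|E(g)_{ij}|^2}{m_j}=\|gJx^\dagger M^{-1/2}\|_2^2\le\kappa|g|^2.
\]
So $|\ell(g)|\le\sqrt{\kappa\theta(x)}$ and $|Q(g)|\le\kappa$ whenever $|g|=1$.

The matrix $E=E(G)$ is circularly symmetric Gaussian, with $\E[E_{ij}\overline{E_{kl}}]=\mathbf 1_{i=k}S_{lj}$. By Wick's formula,
\[
\E\big[E_{ij}E_{ji}\overline{E_{kl}E_{lk}}\big]=S_{ii}S_{jj}\big(\mathbf 1_{(k,l)=(i,j)}+\mathbf 1_{(k,l)=(j,i)}\big).
\]
Using $(m_i+m_j)^2\ge4m_im_j$, we obtain
\[
\E|Q(G)|^2=2\sum_{i,j}\frac{S_{ii}S_{jj}}{(m_i+m_j)^2}\le\big(\tr M^{-1}S\big)^2.
\]
Let $\bar t=\max\{t,\theta(x)\}$. By Eqn.~\eqref{eq:hw}, (b) and (c),
\[
\nu_{4q}(x)\le C_0\Big(4\sqrt{q\kappa\bar t}+2\sqrt q\,\tr M^{-1}S+4q\kappa\Big)\le C_0\Big(\frac4{\sqrt{C_1}}+\frac6{C_1}\Big)\bar t.
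\]
For $C_1$ large enough this is at most $\bar t/40$, and Proposition~\ref{prop:amp} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hs}]
Let $n=\lceil C(\sqrt L+bL)/\eps^2\rceil$ with $C=\max\{4C_1,2\}$. Since $\|\rho-\sigma\|_2^2\le\tr\rho^2+\tr\sigma^2\le2b$, the alternative is empty unless $\eps^2\le2b$. We may therefore assume $n\ge L$.

Take $M=I$, $\kappa=2bn$, $q=L$ and $t=n^2\eps^2/2$. On the lifts, $\theta=n^2\|\rho-\sigma\|_2^2/2$ and $xx^\dagger=n(\rho+\sigma)$, which has trace $2n$. All hypotheses of Lemma~\ref{lem:flat} hold, so $\gamma(K^3)\le\gamma(K)\le e^{-L}$. Proposition~\ref{prop:reduction} gives error at most $3e^{-L}\le\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $\mathcal G\triangleq\{z\in\cE:\mathrm{dist}(z,\mathcal B)\le\sqrt{2L}\}$. By Eqn.~\eqref{eq:iso}, $\P(G\notin\mathcal G)\le e^{-2L}$.

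We first show that $v$ covers $x$ whenever $v-x\in\mathcal G$. Choose $g=[g_1,g_2]\in\mathcal B$ with $|v-x-g|^2\le2L$, and set $x^\circ=v-g$. Then $g_ag_a^\dagger\preceq49dI$. The inequality $(X\pm Y)(X\pm Y)^\dagger\preceq2XX^\dagger+2YY^\dagger$ gives
\[
X_a^\circ X_a^{\circ\dagger}\preceq2V_aV_a^\dagger+98dI,\qquad V_aV_a^\dagger\preceq2X_a^\circ X_a^{\circ\dagger}+98dI.
\]
These two bounds imply Eqn.~\eqref{eq:cover}.

Now fix points $x_i\in\cX$, $y_j\in\cY$ and unit vectors $\alpha,\beta$. For vectors $a,b$, write $[a,b]$ for the matrix $(a_iK(x_i,y_j)^2b_j)_{i,j}$. Put $\alpha_i(v)=\alpha_iK(x_i,v)$ and $\beta_j(v)=K(v,y_j)\beta_j$. By Eqn.~\eqref{eq:repro} with $F=1$,
\[
\big(\alpha_iK(x_i,y_j)^3\beta_j\big)_{i,j}=\int[\alpha(v),\beta(v)]\,\mu(dv).
\]
Split $\alpha(v)=\alpha'(v)+\alpha''(v)$, where $\alpha'(v)$ keeps the coordinates with $v-x_i\in\mathcal G$. Then $\int|\alpha(v)|^2d\mu=1$ and $\int|\alpha''(v)|^2d\mu\le e^{-2L}$. Split $\beta(v)$ in the same way.

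Let $\gamma_*=\sup_v\gamma(K^2;\cX_v,\cY_v)$. At each $v$ we have $[\alpha,\beta]=[\alpha',\beta']+[\alpha'',\beta]+[\alpha',\beta'']$. Since $\gamma(K^2;\cE,\cE)\le1$,
\[
\big\|[\alpha(v),\beta(v)]\big\|_1\le\gamma_*|\alpha(v)||\beta(v)|+|\alpha''(v)||\beta(v)|+|\alpha(v)||\beta''(v)|.
\]
Integrating and applying the Cauchy--Schwarz inequality gives $\gamma_*+2e^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
For each $x\in\cX$ choose $x'\in\cX'$ such that $a=x-x'$ has $|a|\le r$. For each $y\in\cY$ choose $y'\in\cY'$ such that $b=y-y'$ has $|b|\le s$. The exponent of $K$ is a complex-valued quadratic form on the real vector space $\cE\times\cE$. The parallelogram law therefore gives
\[
K(x-a,y-b)\,K(x+a,y+b)=K(x,y)^2K(a,b)^2 .
\]
Also $K(a,b)^{-1}=e^{|a|^2+|b|^2}K(-a,b)$. Hence
\[
K(x,y)^2=K(x',y')\cdot K(x+a,y+b)\cdot K(-a,b)^2\cdot e^{2|a|^2}e^{2|b|^2}.
\]
Here $x'$ and $a$ depend only on $x$, while $y'$ and $b$ depend only on $y$. By Lemmas~\ref{lem:moment} and~\ref{lem:gamma}(ii), the four factors have norms at most $\gamma(K;\cX',\cY')$, $1$, $1$ and $e^{2r^2+2s^2}$. Apply Lemma~\ref{lem:gamma}(i).
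\end{proof}

Combining the two lemmas with Proposition~\ref{prop:reduction} gives the criterion that we use below.

\begin{lemma}
\label{lem:criterion}
Let $n\ge L$, and let $\cX,\cY$ be the lifts of the hypotheses. Suppose that for every $v$ with $\cY_v\ne\emptyset$ there are sets $\cX',\cY'$ such that:
\begin{enumerate}[label=(\roman*)]
\item each point of $\cX_v$ is within $2\sqrt L$ of a point of $\cX'$;
\item each point of $\cY_v$ is within $\sqrt{2L}$ of a point of $\cY'$;
\item $\gamma(K;\cX',\cY')\le e^{-13L}$.
\end{enumerate}
Then there is a test with $6n$ copies and error $\delta$.
\end{lemma}

\begin{proof}
The error is at most $2e^{-n}+2e^{-L}+e^{8L+4L}e^{-13L}\le5e^{-L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n=\lceil C(d\sqrt L+L)/\eps^2\rceil$, where $C\ge25$ is an absolute constant fixed at the end. Every lifted point has squared norm $2n$. Fix $v$ with $\cY_v\ne\emptyset$. For each covered point $x$, fix $x^\circ$ as in Definition~\ref{def:cover}.

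\textbf{(i) The perturbed sets}: For $x\in\cX_v$ we have $X_1X_1^\dagger=X_2X_2^\dagger$, so $X_2=X_1U$ for a unitary $U$. Let $x'=[X_1^\circ,X_1^\circ U]$. Then $|x'-x|^2\le4L$ and $\Delta(x')=0$. For $y\in\cY_v$ let $y'=y^\circ$. Let $\cX'$ and $\cY'$ consist of these points. Since $n\ge25L$, they all have norm at most $\sqrt{2n}+2\sqrt L\le2\sqrt n$. Moreover,
\[
\|\Delta(y')-\Delta(y)\|_1\le|y'-y|\,(|y'|+|y|)\le5\sqrt{nL}\le\eps n.
\]
As $\|\Delta(y)\|_1\ge2\eps n$, we get $\|\Delta(y')\|_1\ge\eps n$.

\textbf{(ii) The weight matrix}: Let $M\triangleq A_1+A_2+(n/\sqrt L)I$. Apply the upper bound in Eqn.~\eqref{eq:cover} at any point of $\cY_v$. Since $d\le n/\sqrt L$,
\[
\tr M\le16n+588d^2+\frac{dn}{\sqrt L}\le\frac{600\,n\,(L+d\sqrt L)}{L}\le\frac{600\,n^2\eps^2}{CL}.
\]

\textbf{(iii) The separation}: We have $\theta=0$ on $\cX'$. For $y'\in\cY'$, use Eqn.~\eqref{eq:witness} with $H=\mathrm{sign}\,\Delta(y')$:
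\[
\theta(y')\ge\frac{\|\Delta(y')\|_1^2}{2\tr M}\ge\frac{CL}{1200}\triangleq t.
\]

\textbf{(iv) The fluctuations}: Let $z\in\cX'\cup\cY'$. The lower bound in Eqn.~\eqref{eq:cover} gives $zz^\dagger\preceq2M$. Since $M\succeq(n/\sqrt L)I$, we also have $\tr(M^{-1}zz^\dagger)\le|z|^2\sqrt L/n\le4\sqrt L$. Take $\kappa=2$ and $q=13L$. Conditions (b) and (c) of Lemma~\ref{lem:flat} then hold if $26C_1L\le t$ and $4\sqrt{13}\,C_1L\le t$. Both are true for $C$ large enough.

Thus $\gamma(K;\cX',\cY')\le e^{-13L}$, and Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:more}]
(i) If $d\le2k$, use Theorem~\ref{thm:main} directly. Otherwise let $T$ be its test in dimension $2k$, with $N$ copies. The hypotheses are unitarily invariant, so we may average $T$ over conjugation by $U^{\otimes2N}$. By Schur--Weyl duality, $T$ is then the action of an element of the group algebra of the symmetric group on $2N$ letters.

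Choose this element to vanish in the irreducible representations that do not occur in $(\C^{2k})^{\otimes2N}$. It then lies between $0$ and $I$ in every unitary representation, so it defines a test on $(\C^d)^{\otimes2N}$. For any $2k$-dimensional subspace $\mathcal W\subseteq\C^d$, this test acts on $\mathcal W^{\otimes2N}$ as $T$. Some such $\mathcal W$ contains the supports of both $\rho$ and $\sigma$, so the error is at most $\delta$.

(ii) Two copies of $\rho_{AB}$ yield one copy of $\rho_A\otimes\rho_B$. Apply Theorem~\ref{thm:main} to $\rho_{AB}$ and $\rho_A\otimes\rho_B$.
\end{proof}

\section{Proof of Theorem \ref{thm:fid}}
\begin{lemma}
\label{lem:bures}
For $S,S'\succeq0$ there is a Hermitian $H$ with
\[
\|H\|_\infty\le1,\qquad\tr H(S-S')=d_{\mathrm B}(S,S')^2,\qquad\tr(S+S')H^2\le d_{\mathrm B}(S,S')^2.
\]
\end{lemma}

\begin{proof}
Take $\Pi_i$ from (F3), and let $a_i=\sqrt{\tr\Pi_iS}$ and $b_i=\sqrt{\tr\Pi_iS'}$. Then $\sum_i(a_i-b_i)^2=d_{\mathrm B}(S,S')^2$. Put $h_i=(a_i-b_i)/(a_i+b_i)$, with $0/0=0$, and $H=\sum_ih_i\Pi_i$. The first two claims are immediate. Expanding $\sum_i(h_iI-H)\Pi_i(h_iI-H)\succeq0$ gives $H^2\preceq\sum_ih_i^2\Pi_i$. The third claim then follows from $h_i^2(a_i^2+b_i^2)\le(a_i-b_i)^2$.
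\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fid}]
The tester can prepare copies of $\sigma$, so we use the lifts of the pairs $(\rho,\sigma)$ with $\sigma$ fixed. Let $n=\lceil C(d\sqrt L+L)/\eps\rceil$, where $C\ge12$ is an absolute constant fixed at the end. Put
\[
R\triangleq n\eps\ge C(d\sqrt L+L).
\]
Fix $v$ with $\cY_v\ne\emptyset$.

\textbf{(i) The perturbed sets}: Take $\cX'=\cX_v$. For $y\in\cY_v$ let $y'=[Y_1^\circ,Y_2]$, and let $\cY'$ consist of these points. Write $S=Y_1^\circ Y_1^{\circ\dagger}$. Since $d_{\mathrm B}(n\rho,n\sigma)^2\ge2R$, fact (F1) gives
\[
\beta\triangleq d_{\mathrm B}(S,n\sigma)^2\ge\big(\sqrt{2R}-\sqrt{2L}\big)^2\ge R.
\]

\textbf{(ii) The weight matrix}: Let $\lambda\triangleq1+d^2/R$ and
\[
M\triangleq n\sigma+\frac Rd\,I+\frac{A_1}{\lambda}.
\]

\textbf{(iii) The separation}: We have $\theta=0$ on $\cX'$. For $y'\in\cY'$, take $H$ from Lemma~\ref{lem:bures} for the pair $(S,n\sigma)$. By Eqn.~\eqref{eq:cover}, $\lambda\ge1$ and $d^2/\lambda\le R$,
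\[
\tr MH^2\le\tr(n\sigma+4S)H^2+R+\frac{294d^2}{\lambda}\le4\beta+295R\le300\beta.
\]
Eqn.~\eqref{eq:witness} now gives $\theta(y')\ge\beta/600\ge R/600\triangleq t$.

\textbf{(iv) The fluctuations}: Take $\kappa=2\lambda$ and $q=13L$, and let $z\in\cX'\cup\cY'$. The matrix $zz^\dagger$ equals $2n\sigma$ or $S+n\sigma$, so condition (a) of Lemma~\ref{lem:flat} holds. Next,
\[
\lambda L=L+\frac{d^2L}{R}\le\frac RC+\frac R{C^2},
\]
so (b) holds for $C$ large enough.

For (c), note that $zz^\dagger=2n\sigma+\Delta(z)$, that $\tr(M^{-1}n\sigma)\le d$, and that $\tr M^{-1}\le d^2/R$. Eqn.~\eqref{eq:witness} with $H=M^{-1}$ gives
\[
\tr(M^{-1}zz^\dagger)\le2d+d\sqrt{2\theta(z)/R}.
\]
Let $\bar t=\max\{t,\theta(z)\}$. Since $\bar t/R\ge1/600$, the right side is at most $1240\,d\,\bar t/R$. As $d\sqrt L\le R/C$, condition (c) holds for $C$ large enough.

Thus $\gamma(K;\cX',\cY')\le e^{-13L}$, and Lemma~\ref{lem:criterion} completes the proof.
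\end{proof}

\section{Impossibility Results}
We use concentration on the unitary group \citep{MM13}. If $U$ is a $d\times d$ Haar unitary and $\xi$ is $\Lambda$-Lipschitz in $\|\cdot\|_2$ with $\E\xi(U)=0$, then $\E e^{s\xi(U)}\le\exp(C_2s^2\Lambda^2/d)$ for all real $s$.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Copies of the known state $I/d$ can be prepared by the tester, so we may take the test $T$ to act on $N$ copies of the unknown state. Let $\omega=\E_U\rho_U^{\otimes N}$. Then $\tr T\le\delta d^N$ and $\tr T\omega\ge1-\delta$. By the Cauchy--Schwarz inequality and $\tr T^2\le\tr T$,
\[
\frac{(1-\delta)^2}{\delta}\le d^N\tr\omega^2=\E_{U,V}\big(d\tr\rho_U\rho_V\big)^N=\E\Big(1+\frac{\eta^2}{d}\xi(U)\Big)^N\le\E\exp\Big(\frac{N\eta^2}{d}\xi(U)\Big),
\]
where $U,V$ are independent Haar unitaries and $\xi(U)\triangleq\tr(DUDU^\dagger)$. The function $\xi$ has mean zero, satisfies $|\xi|\le d$, and is $2\sqrt d$-Lipschitz. For $\delta\le\frac13$ we have $(1-\delta)^2\ge\delta^{3/4}$. Taking logarithms,
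\[
\frac14\log\frac1\delta\le\min\Big\{N\eta^2,\ \frac{C_3N^2\eta^4}{d^2}\Big\}.
\]
Hence $N\eta^2=\Omega(L)$ and $N\eta^2=\Omega(d\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Since $2\lfloor d/2\rfloor\ge2d/3$, we have
\[
\tfrac12\|\rho_U-I/d\|_1\ge\frac\eta3,\qquad\|\rho_U-I/d\|_2^2\ge\frac{2\eta^2}{3d},\qquad\|\rho_U\|_\infty\le\frac2d.
\]
By (F2), also $\Fid(\rho_U,I/d)\le1-\eta^2/18$. We apply Proposition~\ref{prop:lower} as follows.

For (i), take $\eta=3\eps$. For the rank bound, place the construction in a $k$-dimensional subspace.

For (ii), take $\eta^2=18\eps$.

For (iii), place the construction in a subspace of dimension $d_0=\lceil2/b\rceil\le3/b$, and take $\eta^2=3d_0\eps^2/2\le1$. The lower bound becomes $\Omega((\sqrt L+L/d_0)/\eps^2)=\Omega((\sqrt L+bL)/\eps^2)$.
\end{proof}

\end{document}
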